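\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\poinc}[1]{{\rm c_p}(#1)}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Invariant variance estimates by one projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Barthe--Cordero-Erausquin improvement of the Brascamp--Lieb variance inequality, which concerns measures with a positive $C^2$ density and functions that are invariant under a well balanced family of isometries. One orthogonal projection replaces the density theorem for the weighted Laplacian, the elliptic regularity behind it, and the averaging over the group. When the group satisfies a Poincar\'e inequality, we also recover the extension to non-invariant functions, without its conjugacy assumptions.
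\end{abstract}

\section{Introduction}

Symmetries can improve the bounds that control the variance of a function by its gradient. The Poincar\'e constant $\poinc{\nu}\in(0,+\infty]$ of a probability measure $\nu$ on a Euclidean space is the least constant such that
$$\var_\nu(g)\le \poinc{\nu}\int|\nabla g|^2\,d\nu$$
for all locally Lipschitz $g\in L^2(\nu)$. For $d\mu=e^{-\Phi}dx$ with $D^2\Phi>0$, Brascamp and Lieb~\cite{BL} proved the weighted estimate $\var_\mu(f)\le\int (D^2\Phi)^{-1}\nabla f\cdot\nabla f\,d\mu$. Building on work of Klartag~\cite{K} on unconditional convex bodies, Barthe and Cordero-Erausquin~\cite[Theorem 3]{BC} found the following improvement, in which $\Phi$ is of class $C^2$ but need not be convex. Suppose that $\mu$ and $f$ are invariant under isometries $R_1,\dots,R_m$, and that the projections $P_i$ onto the spaces $E_i=\fix(R_i)^\perp$ satisfy $\sum c_iP_i=\id$ with $c_i>0$. Then $D^2\Phi$ may be replaced by
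$$H(x)=D^2\Phi(x)+\sum_{i=1}^m\frac{c_i}{\poinc{\mu_{x,E_i}}}\,P_i,$$
provided $H>0$. Here $\mu_{x,E_i}$ is $\mu$ conditioned to $x+E_i$. Our purpose is to give a simpler proof of this theorem.

The proof in~\cite{BC} follows H\"ormander's $L^2$ method~\cite{H}, with the operator $L=\Delta-\nabla\Phi\cdot\nabla$. An a priori inequality is checked on invariant test functions $u$, and $f-\int f\,d\mu$ is then approximated by functions $Lu$. The analytic difficulty lies in the second step. It rests on the density of $L(C_c^2)$ among functions of mean zero, quoted from~\cite[Lemma 3]{CFM}, whose usual proof combines elliptic regularity with a Liouville theorem. The approximants must then be averaged against the Haar measure of a compact group. Later estimates for symmetric measures use the same density theorem~\cite{BK,CR}, or solve $Lu=f$ by elliptic theory~\cite[Proposition 3.1]{CLR}. The transport argument of~\cite{CG} takes another route, but yields variants for log-concave measures, up to numerical constants.

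We dispense with the operator $L$. Instead, we minimize
$$\int\big(v^2+\theta^2|\nabla(f-v)|^2\big)\,d\mu$$
over $v$, where $\theta$ is radial and compactly supported, with $|\nabla\theta|\le\frac12$. The minimizer is invariant because it is unique. The field $W=\theta^2\nabla(f-v)$ has compact support, its weighted divergence is exactly $v$, and its curl is paid for by the second term of the functional. It can therefore be put in the a priori inequality, and this gives the theorem as $\theta$ grows. No regularity of $v$ has to be proved. This argument, Lemma~\ref{lem:duality} below, is our contribution. The a priori inequality comes from~\cite{K,BC}; we only write it for vector fields, and skip a trace inequality used in~\cite{BC}.

Section~\ref{sec:L2} contains the projection argument, and Section~\ref{sec:inv} deduces the theorem. Section~\ref{sec:gen}, which is not needed for the main result, treats non-invariant functions under a Poincar\'e inequality on the group. Apart from Hilbert space geometry and the basic calculus of weak derivatives, everything used in Sections~\ref{sec:L2} and~\ref{sec:inv} is proved there.

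\bigskip

Let us fix the notation. As in~\cite[Theorem 3]{BC}, $\mu$ is a probability measure of the form
\begin{equation}\label{defmu}
d\mu(x)=e^{-\Phi(x)}\,dx,\qquad \Phi\in C^2(\R^n).
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\mu)$, for scalar or vector valued functions, and $\var_\mu(f)=\inf_{c\in\R}\|f-c\|^2\in[0,+\infty]$. On a fixed ball, $\|\cdot\|$ is equivalent to the norm of $L^2(dx)$. Derivatives are taken in the sense of distributions, and a \emph{test field} is an element of $C_c^\infty(\R^n;\R^n)$.

The group of linear isometries preserving $\mu$ is denoted by $\mathcal O_n(\mu)$, and $\fix(R)=\ker(R-\id)$. Once $R_1,\dots,R_m\in\mathcal O_n(\mu)$ are given, we call a function $f$ \emph{invariant} if $f\circ R_i=f$ for all $i$, and a field $W$ \emph{equivariant} if $W\circ R_i=R_iW$ for all $i$. Gradients of invariant functions are equivariant. Equivariance is preserved under multiplication or convolution by a smooth, compactly supported radial function.

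\section{The $L^2$ method by projection}\label{sec:L2}

For a vector field $W=(W_1,\dots,W_n)$, set
$$\delta W=\nabla\Phi\cdot W-\dv W,\qquad \curl W=(\partial_jW_k-\partial_kW_j)_{j<k}.$$
Every test field satisfies the classical identity
\begin{equation}\label{bochner}
\|\delta W\|^2+\|\curl W\|^2=\int D^2\Phi\,W\cdot W\,d\mu+\sum_{j}\|\nabla W_j\|^2 .
\end{equation}
Indeed, $\delta W=\sum_j\delta_jW_j$, where $\delta_j=\partial_j\Phi-\partial_j$ is the formal adjoint of $\partial_j$ in $L^2(\mu)$. Since $\partial_k\delta_j=\delta_j\partial_k+\partial^2_{jk}\Phi$, we have
$$\|\delta W\|^2=\sum_{j,k}\langle\partial_k\delta_jW_j,W_k\rangle=\sum_{j,k}\langle\partial_kW_j,\partial_jW_k\rangle+\int D^2\Phi\,W\cdot W\,d\mu,$$
and it remains to add $\|\curl W\|^2=\sum_{j,k}\big(\|\partial_kW_j\|^2-\langle\partial_kW_j,\partial_jW_k\rangle\big)$.

\begin{lemma}\label{lem:duality}
Let $\mu$ be as in~\eqref{defmu}, let $R_1,\dots,R_m\in\mathcal O_n(\mu)$, and let $f$ be locally Lipschitz and invariant. Suppose that $M\ge0$ satisfies
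\begin{equation}\label{hyp}
2\langle\nabla f,W\rangle\le M+\|\delta W\|^2+\|\curl W\|^2
\end{equation}
for all equivariant test fields $W$. Then $\var_\mu(f)\le M$.
\end{lemma}

\begin{proof}
Inequality~\eqref{hyp} extends to every compactly supported equivariant $W\in L^2(\mu)$ with $\delta W,\curl W\in L^2(\mu)$. To see this, convolve $W$ with a radial mollifier: $\dv$ and $\curl$ commute with convolution, while $\nabla\Phi$ and $\nabla f$ are locally bounded.

Let $\theta\in C_c^\infty(\R^n)$ be radial with $|\nabla\theta|\le\frac12$. The pairs $(\varphi,\theta\nabla\varphi)$ with both entries in $L^2(\mu)$ form a closed subspace, because convergence in $L^2(\mu)$ implies convergence of distributions. Let $(v,\theta\nabla v)$ be the orthogonal projection of $(0,\theta\nabla f)$ onto this subspace. Thus $v$ is the unique minimizer of
$$J(v)=\|v\|^2+\|\theta\nabla(f-v)\|^2 .$$
As $J(v\circ R_i)=J(v)$, the function $v$ is invariant. Put
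$$Y=\theta\nabla(f-v)\in L^2(\mu),\qquad W=\theta Y=\theta^2\nabla(f-v).$$
The field $W$ is equivariant and compactly supported. Orthogonality means that
\begin{equation}\label{orth}
\langle v,\varphi\rangle=\langle Y,\theta\nabla\varphi\rangle\qquad\text{whenever }\varphi,\ \theta\nabla\varphi\in L^2(\mu).
\end{equation}
We now evaluate the three terms of~\eqref{hyp} that involve $W$.
\begin{itemize}
\item Taking $\varphi=e^{\Phi}\psi$ in~\eqref{orth}, with $\psi\in C_c^\infty$ arbitrary, gives $\delta W=v$.
\item The product rule gives $\curl W=2(\partial_j\theta\,Y_k-\partial_k\theta\,Y_j)_{j<k}$, so $|\curl W|\le2|\nabla\theta|\,|Y|\le|Y|$.
\item Taking $\varphi=v$ in~\eqref{orth} gives $\langle\nabla f,W\rangle=\langle Y+\theta\nabla v,Y\rangle=\|Y\|^2+\|v\|^2=J(v)$.
\end{itemize}
Hence~\eqref{hyp} yields $2J(v)\le M+J(v)$, that is,
\begin{equation}\label{key}
\|v\|^2+\|\theta\nabla(f-v)\|^2\le M.
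\end{equation}

Fix one such $\theta$ with $\theta(0)>0$, and apply~\eqref{key} to $\theta_r(x)=r\,\theta(x/r)$. As $r\to\infty$, we have $\theta_r\to\infty$ uniformly on each ball. The minimizers $v_r$ therefore satisfy $\|v_r\|^2\le M$ and $\nabla(f-v_r)\to0$ in $L^2_{\rm loc}$. A weak limit $v$ of a subsequence has $\|v\|^2\le M$ and $\nabla(f-v)=0$. So $v=f-c$ for a constant $c$, and $\var_\mu(f)\le M$.
\end{proof}

\begin{remark}
Identity~\eqref{bochner} is the real form of the basic identity of~\cite{H}, where cut-offs, mollification and weak limits are also used. A field of the form $\theta^2\nabla w$ is familiar from Caccioppoli's inequality, and the absorption of derivatives of an auxiliary weight recalls the twisted $\bar\partial$ estimates surveyed in~\cite{MV}. The point here is to place the cut-off inside the minimization. It then leaves no error in the divergence, and the error in the curl is controlled by the functional itself.
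\end{remark}

\section{Variance of invariant functions}\label{sec:inv}

For a subspace $E\ne\{0\}$, let $\mu_{x,E}$ be the probability measure on $x+E$ with density proportional to $e^{-\Phi}$. By Fubini's theorem it is defined for almost every $x$, and
\begin{equation}\label{fubini}
\int g\,d\mu=\int\Big(\int g\,d\mu_{x,E}\Big)\,d\mu(x)
\end{equation}
for $g$ nonnegative or integrable. The function $x\mapsto\poinc{\mu_{x,E}}$ is constant along $E$. It is measurable, since the Poincar\'e inequality need only be tested on a countable dense family in $C_c^1(E)$. We use the conventions $1/\infty=0$, $1/0=\infty$ and $0\cdot\infty=0$. An isometry equal to $\id$ contributes nothing below and is discarded.

\begin{theorem}[{\cite[Theorem 3]{BC}}]\label{th:main}
Let $\mu$ be as in~\eqref{defmu} and let $R_1,\dots,R_m\in\mathcal O_n(\mu)$. Denote by $P_i$ the orthogonal projection onto $E_i=\fix(R_i)^\perp$, and suppose that
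\begin{equation}\label{decomp}
\sum_{i=1}^m c_iP_i=\id\qquad\text{for some }c_1,\dots,c_m>0.
\end{equation}
Set $\lambda_i(x)=\poinc{\mu_{x,E_i}}^{-1}$ and $H=D^2\Phi+\sum_ic_i\lambda_iP_i$. Let $f:\R^n\to\R$ be locally Lipschitz and invariant.
\begin{enumerate}
\item[(i)] If $H>0$ pointwise, then
$$\var_\mu(f)\le\int H^{-1}\nabla f\cdot\nabla f\,d\mu .$$
\item[(ii)] If, for some $\rho\in\R$, we have $D^2\Phi\ge\rho\,\id$ and $\lambda_i+\rho\ge0$ pointwise for all $i$, then
$$\var_\mu(f)\le\int\sum_{i=1}^m\frac{c_i\,|P_i\nabla f|^2}{\lambda_i+\rho}\,d\mu\le\sup_{i,x}\big(\lambda_i(x)+\rho\big)^{-1}\int|\nabla f|^2\,d\mu .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be an equivariant test field. Fix $i$ and $x$, and put $\nu=\mu_{x,E_i}$ and $b=\int W\,d\nu$. Since $R_i-\id$ takes its values in $E_i$, the isometry $R_i$ preserves $x+E_i$, and hence $\nu$. It follows that $R_ib=\int W\circ R_i\,d\nu=b$, so $P_ib=0$ and $|P_iW|\le|W-b|$. The Poincar\'e inequality for $\nu$, applied to each coordinate of $W$, gives
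$$\lambda_i(x)\int|P_iW|^2\,d\nu\le\int\sum_j|P_i\nabla W_j|^2\,d\nu .$$
Integrate in $x$ using~\eqref{fubini}, multiply by $c_i$ and sum over $i$. By~\eqref{decomp}, the right-hand side becomes $\sum_j\|\nabla W_j\|^2$. Therefore~\eqref{bochner} gives
\begin{equation}\label{apriori}
\int HW\cdot W\,d\mu\le\|\delta W\|^2+\|\curl W\|^2 .
\end{equation}

Let $q_f=H^{-1}\nabla f\cdot\nabla f$ in case (i), and $q_f=\sum_ic_i(\lambda_i+\rho)^{-1}|P_i\nabla f|^2$ in case (ii). Then, pointwise,
\begin{equation}\label{young}
2\,\nabla f\cdot W\le q_f+HW\cdot W .
\end{equation}
In case (i) this is $|H^{-1/2}\nabla f-H^{1/2}W|^2\ge0$. In case (ii),
$$2\,\nabla f\cdot W=\sum_i2c_i\,P_i\nabla f\cdot P_iW\le q_f+\sum_ic_i(\lambda_i+\rho)|P_iW|^2\le q_f+HW\cdot W.$$
By~\eqref{apriori} and~\eqref{young}, inequality~\eqref{hyp} holds with $M=\int q_f\,d\mu$, which we may assume finite. Lemma~\ref{lem:duality} gives $\var_\mu(f)\le M$. The last inequality in (ii) follows from~\eqref{decomp}.
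\end{proof}

\section{Variance of general functions}\label{sec:gen}

Inequalities~\eqref{apriori} and~\eqref{young} do not use the invariance of $f$. This shortens the extension to general functions given in~\cite[Theorem 13]{BC}. We keep the decomposition of the variance used there, which the authors credit in part to Fleury. We do not need their assumptions that $\{R_i\}$ is stable under conjugacy and that $c_i$ and $d_i$ are constant on conjugacy classes.

\begin{theorem}\label{th:general}
Let $\mu$, $R_i$ and $c_i$ satisfy the hypotheses of Theorem~\ref{th:main}, in case (i) or (ii), and let $q_f$ be the corresponding integrand defined above. Let $G$ be the closed group generated by the $R_i$, with Haar probability measure $\gamma$. Suppose that $d_1,\dots,d_m>0$ satisfy
\begin{equation}\label{poincG}
\var_\gamma(\varphi)\le\sum_{i=1}^md_i\int\big(\varphi(gR_i)-\varphi(g)\big)^2\,d\gamma(g)
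\end{equation}
for all continuous $\varphi:G\to\R$. Then every locally Lipschitz $f:\R^n\to\R$ satisfies
$$\var_\mu(f)\le\int\Big(q_f+4\sum_{i=1}^md_i\,\lambda_i^{-1}|P_i\nabla f|^2\Big)\,d\mu .$$
In case (ii) with $\rho\le0$, the integrand is at most $\sum_i(c_i+4d_i)(\lambda_i+\rho)^{-1}|P_i\nabla f|^2$.
\end{theorem}

\begin{proof}
Truncating $f$ does not increase the right-hand side. By Fatou's lemma applied to $\var_\mu(f)=\frac12\iint(f(x)-f(y))^2\,d\mu(x)\,d\mu(y)$, we may thus assume that $f$ is bounded. The function $F=\int f\circ g^{-1}\,d\gamma(g)$ is locally Lipschitz. It is the orthogonal projection of $f$ onto the $G$-invariant functions of $L^2(\mu)$, so
$$\var_\mu(f)=\var_\mu(F)+\|f-F\|^2 .$$

If $W$ is an equivariant test field, then $\delta W$ is $G$-invariant, and
$$\langle\nabla F,W\rangle=\langle F,\delta W\rangle=\langle f,\delta W\rangle=\langle\nabla f,W\rangle .$$
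By~\eqref{apriori} and~\eqref{young}, Lemma~\ref{lem:duality} applies to $F$ and gives $\var_\mu(F)\le\int q_f\,d\mu$.

Next, apply~\eqref{poincG} to $\varphi(g)=f(g^{-1}x)$ and integrate in $x$. The invariance of $\mu$ gives
$$\|f-F\|^2\le\sum_id_i\,\|f\circ R_i^{-1}-f\|^2 .$$
Since $R_i$ preserves $\nu=\mu_{x,E_i}$, we have, for almost every $x$,
$$\int(f\circ R_i^{-1}-f)^2\,d\nu\le4\var_\nu(f)\le4\lambda_i(x)^{-1}\int|P_i\nabla f|^2\,d\nu .$$
Integrating in $x$ proves the inequality. The last assertion holds because $\lambda_i^{-1}\le(\lambda_i+\rho)^{-1}$ when $\rho\le0$.
\end{proof}

\end{document}
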